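# Extinction of the stochastic SIS process with polynomial interactions of any order on a directed hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field susceptible-infected-susceptible (SIS) models on hypergraphs are obtained from a Markov chain by discarding correlations. We ask how far their extinction criteria can be pushed for the chain itself. We allow any finite directed hypergraph, heterogeneous rates and polynomial interactions of all orders, but no resource compartments. The usual spectral criterion charges each head of a hyperedge with $m$ heads a fraction $1/m$ of its rate. We prove that $\min\{1/m,48/m^2\}$ suffices, and that no fraction below $1/m^2$ does. Next, let $R$ be the mean-field threshold quantity, evaluated on uniform states and maximized over the $n$ agents. We prove that $R\le10^{-4}$ forces extinction in expected time $O(\log^2n)$, in units of the longest mean infectious period, whatever orders are present. The constant cannot exceed $1/e$. No positive constant works for indicator threshold rules, and none works if $R$ is replaced by the exact mean-field threshold of an inhomogeneous network.

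**Key words.** SIS model, Markov chains, Hypergraphs, Mean-field approximation, Extinction time

**AMS subject classifications.** 05C65, 60J27, 60K35, 92D30

## 1. Introduction

A basic use of an epidemic model is to certify that an infection will disappear. On a network, the certificate is usually computed from a system of differential equations, although the underlying process is a Markov chain.

For the SIS process on a conventional graph, this practice is safe. The states of the agents are non-negatively correlated [2], so the mean-field model [16] bounds the infection probabilities from above. A spectral condition then gives fast extinction of the chain [8].

On *hypergraphs*, an infection may require several infected agents at once [5, 11]. The multi-group mean-field model was analyzed in [3]. Cui, Liu, Jardón-Kojakhmetov and Cao [4] derived such a model from a Markov chain on a directed hypergraph, with heterogeneous rates and spreading rules of any order. They then added resources and gave a spectral condition for global stability of the healthy state. In this setting positive correlations can help the infection, so a mean-field certificate need not apply to the chain.

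The closest rigorous work on the chain is that of Higham and de Kergorlay [9], who dominate the infection rate by a linear function. For a hyperedge that needs all of its $m$ heads, this amounts to $X_1\cdots X_m\le(X_1+\dots+X_m)/m$. The condition in [4, Theorem 4.2] has the same coefficient for $m\le2$. Suppose each agent has total infection rate $\lambda$ times its recovery rate. These linear criteria then require $\lambda<1$, whereas the mean-field model predicts extinction up to about $\lambda=em$. The approximation bounds of [12] concern finite time horizons and do not close this gap. Moment closures and simulations show that overlapping hyperedges can lower the threshold [1, 14], but give no bound valid on all hypergraphs.

The purpose of this paper is to close the gap, in the worst case over hypergraphs, up to constants that do not depend on the order. The contributions are organized as follows.

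Firstly, section 3 introduces the chain of [4] and a number $R$ that equals the mean-field threshold quantity on homogeneous networks. As in that chain, there are no resources.

In section 4, we prove two extinction criteria for polynomial interactions. The first replaces the coefficient $1/m$ by $\min\{1/m,48/m^2\}$. The second shows that $R\le10^{-4}$ is enough, for any mixture of orders. To our knowledge, no earlier criterion valid on all hypergraphs improves on linear domination by a factor that grows with the order.

In section 5, we construct hypergraphs with $m$ heads per hyperedge and heterogeneous recovery rates on which the chain survives exponentially long, for any $\lambda>m$. Hence $48$ cannot be replaced by a number below $1$, nor $10^{-4}$ by a number above $1/e$. We also show that the exact mean-field threshold of an inhomogeneous network gives no guarantee with any safety factor.

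Finally, section 6 shows that the second criterion fails, with every positive constant, for general interaction functions.

## 2. Preliminaries

We use the conventions of [4]. A directed hyperedge on $\{1,\dots,n\}$ is a pair $(i,H)$, where the *tail* $i$ is the agent at risk and the nonempty set $H\not\ni i$ consists of the *heads*. Its *order* is $|H|$, and $M$ denotes the largest order present. No connectivity or symmetry is assumed.

*Notation:* For a vector $X$, write $X_H=\prod_{j\in H}X_j$. Vectors are compared componentwise, and "increasing" means non-decreasing in this order. The spectral radius of a matrix $K$ is $\rho(K)$. The vectors of ones and zeros are $\mathbf 1$ and $\mathbf 0$.

## 3. Model Set-up

### 3.1. Spreading mechanism and Markov chain

The state is $X(t)\in\{0,1\}^n$, where $1$ means infected. Agent $i$ recovers at rate $\delta_i>0$. It is infected at rate $P_i(X)$, where $P_i$ is increasing and $P_i(\mathbf 0)=0$. Let $\delta_{\min}=\min_i\delta_i$, and let $\tau$ be the hitting time of $\mathbf 0$.

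**Assumption 1** (Polynomial interactions). There are rates $\beta_{iH}\ge0$ with $P_i(X)=\sum_H\beta_{iH}X_H$.

This covers every $m$-th-order rule of [4], in groups of any size, by [4, Lemma 3.1]. Put $\lambda_{iH}=\beta_{iH}/\delta_i$, and call $\lambda_i=\sum_H\lambda_{iH}$ the *load* of agent $i$. A network is *homogeneous* if, for each $k$, the sum $\sum_{|H|=k}\lambda_{iH}$ does not depend on $i$.

**Lemma 3.1** (General properties). *Let $f$ be increasing and $X(0)=\mathbf 1$. Then $\mathbf Ef(X(t))$ is non-increasing in $t$, and is at least its value under any other initial law.*

*Proof.* This is the standard monotone coupling [13, Chapter III]. Give agent $i$ a recovery clock of rate $\delta_i$ and a unit Poisson process on $[0,\infty)\times[0,P_i(\mathbf 1)]$. At a point $(s,u)$, set $X_i=1$ if $u\le P_i(X(s-))$. Every update preserves the order of states. Both claims follow because $\mathbf 1$ is the largest state. ∎

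We therefore take $X(0)=\mathbf 1$ throughout. All our upper bounds then hold for every initial state.

### 3.2. Mean-field model

Let $F_i(x)$ be the mean of $P_i$ when the $X_j$ are independent with means $x_j$. The mean-field model is
$$\dot x_i=-\delta_ix_i+(1-x_i)F_i(x).\tag{3.1}$$
Define
$$R=\max_i\ \sup_{0<y<1}\frac{(1-y)F_i(y\mathbf 1)}{\delta_iy}.\tag{3.2}$$
Under Assumption 1, the fraction equals $(1-y)\sum_H\lambda_{iH}y^{|H|-1}$.

**Proposition 3.2** (Meaning of $R$). *If $R<1$, the healthy state of (3.1) is globally exponentially stable. If the network is homogeneous and $R>1$, then (3.1) has an endemic equilibrium.*

*Proof.* If $x_i$ is a largest coordinate, then $F_i(x)\le F_i(x_i\mathbf 1)$, so $\dot x_i\le-(1-R)\delta_ix_i$. This gives the first claim. In the second case, the fraction in (3.2) does not depend on $i$, exceeds $1$ somewhere, and vanishes at $y=1$. Where it equals $1$, the state $y\mathbf 1$ is an equilibrium. ∎

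If all hyperedges have order $m\ge2$ and all loads equal $\lambda$, then
$$R=\lambda/\lambda_m^{\rm mf},\qquad\lambda_m^{\rm mf}=\frac{m^m}{(m-1)^{m-1}}\sim em.\tag{3.3}$$

## 4. Analytical Results

Assumption 1 holds throughout this section. We realize the chain with independent Poisson clocks. The recovery clock of $j$ has rate $\delta_j$ and sets $X_j=0$. The clock $(j,H)$ has rate $\beta_{jH}$ and sets $X_j=1$ if $X_H=1$. We call a ring of $(j,H)$ with $X_H=1$ an *attempt on $j$ through $H$*, even if $j$ is already infected. This construction also preserves the order of states.

Fix a set $S$ of $m$ agents and a time $t$. Put
$$G=\{X_S(t)=1\},\qquad p=\mathbf P(G).$$
Let $\psi(s,\xi)$ be the probability of $G$ when the chain is started from $\xi$ at time $s$. It is increasing in $\xi$. For a clock $c$, let $r_c$ be its rate and $c\xi$ the state obtained when it rings in state $\xi$. Define
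$$\Psi=\psi(s,X(s-)),\qquad\Psi^c=\psi(s,cX(s-)),\qquad
\mathcal E_c=\frac{(\Psi^c-\Psi)^2}{\max\{\Psi,\Psi^c\}^{2/3}},$$
with $0/0=0$. Note that $\mathbf E\Psi=p$ for every $s$. The *influence* of agent $j$ is
$$J_j=\sum_c\mathbf E\int_0^tr_c\,\mathcal E_c\,ds,$$
where $c$ runs over the recovery clock of $j$ and the clocks $(j,H)$.

We first bound the total influence. Giving extra weight to small martingale increments is an idea from the theory of influences of Boolean functions [6, 7, 15].

**Lemma 4.1** (Total influence). *It holds that $\sum_jJ_j\le\frac92p$.*

*Proof.* Let $\Phi(x)=x^{4/3}$. The backward equation is $\partial_s\psi(s,\xi)=-\sum_cr_c[\psi(s,c\xi)-\psi(s,\xi)]$. Therefore
$$\frac d{ds}\mathbf E\,\Phi(\psi(s,X(s)))=\mathbf E\sum_cr_c\big[\Phi(\Psi^c)-\Phi(\Psi)-\Phi'(\Psi)(\Psi^c-\Psi)\big].$$
Since $\Phi''(x)=\frac49x^{-2/3}$ is decreasing, each bracket is at least $\frac29\mathcal E_c$. Integrate over $[0,t]$, and use $\Phi\ge0$ and $\mathbf E\,\Phi(\psi(t,X(t)))=p$. ∎

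The next lemma is the main estimate. On $G$, the last attempt on an agent $j\in S$ is either very recent or not. Very recent attempts are rare. After an older last attempt, a recovery of $j$ would destroy $G$, which gives $j$ a large influence. By Lemma 4.1, this cannot be typical of all $m$ agents.

**Lemma 4.2** (Probability that a group is fully infected). *Let $L>0$, $t_0=L/\delta_{\min}$ and $t\ge t_0$. Put $q_H=\mathbf P(X_H(t-t_0)=1)$ and $\theta_m=\min\{1,864/m^3\}$. For any weights $w_H\ge1$,*
$$p\le\frac2m\sum_{j\in S}U_j,\tag{4.1}$$
*where*
$$U_j=e^{-L}q_{\{j\}}+\frac{24}m\sum_{H:\,w_H=1}\lambda_{jH}q_H+\frac8m\sum_{H:\,w_H>1}\lambda_{jH}\Big[4w_Hp+\Big(2\theta_mw_H+\frac1{w_H}\Big)q_H\Big].$$

*Proof.* Set $\mu=m/9$ and $a=16/m$. The arithmetic-geometric mean inequality with weights $\frac12,\frac13,\frac16$ gives, for all $h,\nu>0$,
$$h\,|\Psi^c-\Psi|\le\frac\mu2\,\mathcal E_c+\frac\nu3\max\{\Psi,\Psi^c\}+\frac{h^6}{6\mu^3\nu^2}.\tag{4.2}$$

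Fix $j\in S$. Define the *age* of a time $s\le t$ as $\delta_j(t-s)$. The times of age at most $L$ form the *window*, which lies in $[t-t_0,t]$. By Lemma 3.1, attempts on $j$ through $H$ in the window have mean density at most $\lambda_{jH}q_H$ per unit of age. Call such an attempt *young* if its age is below $aw_H$, and *old* otherwise. We split $G$ into three parts.

*Step 1: no attempt on $j$ in the window.* On this part of $G$, agent $j$ is infected when the window opens, and its recovery clock does not ring in the window. The probability is at most $e^{-L}q_{\{j\}}$.

*Step 2: the last attempt on $j$ is young.* Let $c=(j,H)$. By the Markov property at the rings of $c$, the probability that $G$ occurs together with a young attempt through $H$ is at most
$$\mathbf E\int\beta_{jH}\,X_H(s-)\,\Psi^c\,ds,\tag{4.3}$$
where $s$ ranges over the times in the window of age below $aw_H$.

If $w_H=1$, we use $\Psi^c\le1$ and bound (4.3) by $\frac{16}m\lambda_{jH}q_H$.

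If $w_H>1$, we apply (4.2) with $h=2$ and $\nu=3$. Since $\Psi\le\Psi^c\le1$ and $2^6/(54\mu^3)=864/m^3$, this gives
$$\Psi^c\le2\Psi+\frac\mu2\mathcal E_c+\theta_m.$$
Using $\mathbf E\Psi=p$, we bound (4.3) by
$$\frac\mu2\,\mathbf E\int_0^tr_c\,\mathcal E_c\,ds+\frac{16w_H}m\lambda_{jH}\,(2p+\theta_mq_H).$$

*Step 3: the last attempt on $j$ is old.* Denote this part of $G$ by $G_{\rm old}$, and let $c$ now be the recovery clock of $j$. Put $I(s)=1$ if the last attempt on $j$ strictly before $s$ exists, lies in the window and is old. In that case let $\sigma(s)$ be its age. Otherwise put $I(s)=0$ and $\sigma(s)=1$. Both quantities are determined by the history before $s$.

Let $N(s)$ be the event that there is no attempt on $j$ in $[s,t]$. A last attempt of age $\sigma$ is followed by an interval of length $\sigma/\delta_j$. Hence
$$\mathbf P(G_{\rm old})=\mathbf E\int_0^t\frac{\delta_jI(s)}{\sigma(s)}\,\mathbf 1_{G\cap N(s)}\,ds.\tag{4.4}$$

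Run a second chain from the state $cX(s-)$ at time $s$, with the same clocks. It stays below $X$, so each of its attempts is also an attempt for $X$. On $N(s)$, agent $j$ therefore stays healthy in the second chain. Thus $S$ can be fully infected in the second chain at time $t$ only on $G\setminus N(s)$. Consequently, the conditional probability of $G\cap N(s)$, given the history before $s$, is at most $\Psi-\Psi^c$.

Insert this bound in (4.4), and apply (4.2) with $h=1/\sigma$ and $\nu=\frac14\sqrt a\,\sigma^{-3/2}$. We obtain
$$\mathbf P(G_{\rm old})\le\frac\mu2\,\mathbf E\int_0^t\delta_j\mathcal E_c\,ds+\frac{\sqrt a}{12}\,\mathbf E\int_0^t\delta_jI\sigma^{-3/2}\Psi\,ds+\frac8{3\mu^3a}\,\mathbf E\int_0^t\delta_jI\sigma^{-3}ds.$$
When $I(s)=1$, we have $\sigma(s)\ge\max\{a,\delta_j(t-s)\}$. The second term is therefore at most
$$\frac{p\sqrt a}{12}\int_0^\infty\max\{a,u\}^{-3/2}du=\frac p4.$$
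An attempt of age $\sigma$ remains the most recent one for a time at most $\sigma/\delta_j$ before $t$. The third term is therefore at most
$$\frac8{3\mu^3a}\sum_H\lambda_{jH}q_H\int_{aw_H}^\infty\frac{d\sigma}{\sigma^2}=\frac{243}{32m}\sum_H\frac{\lambda_{jH}q_H}{w_H}\le\frac8m\sum_H\frac{\lambda_{jH}q_H}{w_H}.$$

*Step 4: summation.* Each clock of $j$ contributed its influence at most once. Adding the three parts gives
$$p\le\frac m{18}J_j+\frac p4+U_j.$$
Average over $j\in S$. By Lemma 4.1, the first term averages to at most $p/4$, and (4.1) follows. ∎

We now derive a spectral criterion. Define
$$\kappa(m)=\min\Big\{\frac1m,\frac{48}{m^2}\Big\},\qquad K_{ij}=\sum_{H\ni j}\kappa(|H|)\,\lambda_{iH}.$$

**Theorem 4.3** (Spectral criterion). *Let Assumption 1 hold. Let $0<\eta<1$ and $t_0=\log(M/\eta)/\delta_{\min}$. For every integer $\ell\ge0$,*
$$\mathbf EX((\ell+1)t_0)\le(K+\eta I)^\ell\,(\lambda_1+\eta,\dots,\lambda_n+\eta)^\top.\tag{4.5}$$
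*In particular, suppose $\rho(K)<1$, and choose $r<1$ and a positive vector $v$ with $Kv\le rv$. Then*
$$\mathbf E\tau\le\frac{C_r}{\delta_{\min}}\,\log(2M)\,\log\Big(2n\,\frac{\max_iv_i}{\min_iv_i}\Big),\tag{4.6}$$
*where $C_r$ depends only on $r$.*

*Proof.* Take $L=\log(M/\eta)$. Put $x(t)=\mathbf EX(t)$, $A_i(t)=\sum_H\lambda_{iH}\mathbf EX_H(t)$ and $z=A+\eta x$.

We have $\dot x_i\le\delta_i(A_i-x_i)$, and $A_i$ is non-increasing. Hence
$$x(t)\le A(t-t_0)+e^{-L}x(t-t_0)\le z(t-t_0).$$
For $|S|=m\le M$, it follows that $\mathbf EX_S(t)\le\frac1m\sum_{j\in S}z_j(t-t_0)$. Lemma 4.2 with all $w_H=1$ gives
$$\mathbf EX_S(t)\le\frac{48}{m^2}\sum_{j\in S}\Big[A_j+\frac m{24}e^{-L}x_j\Big](t-t_0)\le\frac{48}{m^2}\sum_{j\in S}z_j(t-t_0).$$
Together, these bounds yield $A(t)\le Kz(t-t_0)$, and so $z(t)\le(K+\eta I)z(t-t_0)$. Iteration proves (4.5).

Now take $\eta=(1-r)/2$. Since $m\kappa(m)\ge1/M$, we have $\lambda_i\le M(K\mathbf 1)_i\le Mv_i/\min_jv_j$. Thus (4.5) gives
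$$\mathbf P(\tau>(\ell+1)t_0)\le2nM\,\frac{\max_iv_i}{\min_iv_i}\Big(\frac{1+r}2\Big)^\ell.$$
Summing the minimum of this bound and $1$, and using $M<n$, proves (4.6). ∎

When many orders are present, Theorem 4.3 can still fall short of the mean-field threshold by a factor of order $\log M$; see section 7. The weights $w_H$ remove this loss.

**Theorem 4.4** (Mean-field criterion with a universal safety factor). *Let Assumption 1 hold and $R\le10^{-4}$. Put $t_0=\log(100M^{3/2})/\delta_{\min}$. Then*
$$\mathbf P(X_i(t)=1)\le M^{3/2}\,2^{-\lfloor t/t_0\rfloor},\qquad\mathbf E\tau\le t_0\big(3+\log_2(nM^{3/2})\big).$$

*Proof.* Let $\varepsilon=eR<3\cdot10^{-4}$ and $\Lambda_j(u)=\sum_{|H|\le u}\lambda_{jH}$. For an integer $k\ge1$, take $y=k/(k+1)$ in (3.2). Since $(1-y)y^{k-1}\ge1/(ek)$, we get $\Lambda_j(k)\le\varepsilon k$. Hence $\Lambda_j(u)\le\varepsilon u$ for all $u\ge0$. Integration by parts then gives
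$$\sum_{|H|\ge m}\frac{\lambda_{jH}}{|H|^{3/2}}\le\frac{3\varepsilon}{\sqrt m},\qquad
\sum_{|H|<m}\frac{\lambda_{jH}}{|H|^{3/4}}\le4\varepsilon m^{1/4},\qquad
\sum_H\frac{\lambda_{jH}}{|H|^{9/4}}\le2\varepsilon.\tag{4.7}$$

Define
$$V(t)=\max_{1\le|S|\le M}|S|^{3/2}\,\mathbf EX_S(t).$$
Fix $t\ge t_0$ and a set $S$ of size $m\le M$. Write $V=V(t-t_0)$, so that $q_H\le V|H|^{-3/2}$. Apply Lemma 4.2 with
$$L=\log(100M^{3/2}),\qquad w_H=\max\{1,m/|H|\}^{3/4}.$$
By (4.7), the five terms of $m^{3/2}U_j$, in the order in which they appear, are at most
$$\frac V{100},\qquad72\,\varepsilon V,\qquad128\,\varepsilon m^{3/2}p,\qquad32\,\varepsilon\theta_mm^{5/4}V,\qquad32\,\varepsilon V.$$
Moreover, $\theta_mm^{5/4}\le864^{5/12}<17$. Therefore (4.1) yields
$$(1-256\,\varepsilon)\,m^{3/2}p\le(0.02+1296\,\varepsilon)\,V.$$
The left coefficient exceeds $0.92$ and the right one is below $0.41$. Hence $V(t)\le V(t-t_0)/2$.

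Since $V(0)=M^{3/2}$ and $V$ is non-increasing, the first claim follows. The second follows from $\mathbf E\tau\le t_0\sum_{\ell\ge0}\min\{1,nM^{3/2}2^{-\ell}\}$. ∎

**Remark 1.** On a homogeneous network, Proposition 3.2 turns Theorem 4.4 into a direct comparison. Multiply all infection rates in (3.1) by $10^4$. If the resulting model has no endemic equilibrium, then the original chain has $\mathbf E\tau=O(\log^2n/\delta_{\min})$, however its hyperedges overlap.

## 5. Hypergraphs on which the infection persists

We now limit how much these criteria can be improved. A family of networks with $n\to\infty$ and $\delta_{\min}=1$ is *persistent* if $\mathbf P(\tau>e^{cn})\to1$ for some $c>0$.

Our examples consist of copies of a *module*. This is a finite network with infection rates $P_i(X)+b_iy$, where $b_i\ge0$ and $y\in[0,1]$ is an input. It also has an increasing output $Y(X)\in[0,1]$ with $Y(\mathbf 0)=0$. The *$N$-fold replication* consists of $N$ copies, each of which receives the average output of the other $N-1$ as its input.

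**Lemma 5.1** (Replication). *Let a module have $\delta_{\min}=1$. Suppose that, for some constant input $y>0$, it has a stationary law under which $\mathbf EY>y$. Then its replications are persistent.*

*Proof.* Consider $N$ independent copies with constant input $y$, started from $\mathbf 1$. The coupling of Lemma 3.1 gives $\eta>0$ such that each has $\mathbf EY\ge y+4\eta$ at all times. Divide time into intervals of length $h$, so short that a given copy has a Poisson point in a given interval with probability at most $\eta$.

Call an interval *bad* if the average output at its start is below $y+3\eta$, or if more than $2\eta N$ copies have a point in it. By Hoeffding's inequality [10], an average of $N$ independent $[0,1]$-valued variables deviates from its mean by $\eta$ in a given direction with probability at most $e^{-2\eta^2N}$. So an interval is bad with probability at most $2e^{-2\eta^2N}$.

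With probability tending to one, no interval up to time $e^{\eta^2N}$ is bad. The average output then stays at least $y+\eta$. For $N\ge1/\eta$, the average over any $N-1$ copies stays at least $y$.

Drive the replication with the same Poisson points. By induction over these points, it dominates the independent copies up to that time, because its inputs are at least $y$. In particular, it has not reached $\mathbf 0$. ∎

The following construction places the heads of each hyperedge on separated time scales. A fast agent receives almost all of its attempts while its slower partners are infected.

**Theorem 5.2** (Persistence at every load above $m$). *For every $m\ge1$ and $\lambda>m$, there is a persistent family satisfying Assumption 1 in which every hyperedge has order $m$ and every load equals $\lambda$. The recovery rates are bounded independently of $n$.*

*Proof.* Choose $\lambda'\in(m,\lambda)$ and $y\in(0,1-m/\lambda')$, and put $\zeta=(\lambda-\lambda')y>0$. Call a convex combination of products of $r$ distinct state variables an *$r$-average*.

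*Claim.* For $0\le r\le m$ and $0\le q<1-r/\lambda'$, there is a finite network with the following properties.

- Agent $i$ is infected at rate $\delta_i(\zeta+\lambda'Y_i)$, where $Y_i$ is an $r$-average not involving $X_i$.
- Some $r$-average $Y$ has stationary mean greater than $q$.

The stationary law is unique because $\zeta>0$. For $r=0$, take the empty network and $Y=1$.

For $r\ge1$, take a network for $r-1$ whose output has stationary mean $q'>q+1/\lambda'$. Form $k$ copies, indexed by $c$, and add one agent to each copy, called its *hub*, with state $Z_c$. For a parameter $\Delta\ge1$, use the following rates.

- Agent $i$ of copy $c$ recovers at rate $\Delta\delta_i$ and is infected at rate $\Delta\delta_i(\zeta+\lambda'Z_cY_i^c)$.
- Hub $c$ recovers at rate $1$ and is infected at rate $\zeta+\frac{\lambda'}{k-1}\sum_{d\ne c}Z_dY^d$.

These rates have the required form. The new output is the $r$-average $\frac1k\sum_cZ_cY^c$.

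Fix $k$ and let $\Delta\to\infty$. The generator is $\Delta Q_1+Q_0$, where $Q_0$ moves the hubs and $Q_1$ moves the other agents. Any limit point $\pi$ of the stationary laws satisfies $\pi Q_1=0$. Given the hubs, each copy is therefore in equilibrium under $\pi$, and $Y^c$ has conditional mean $q'$ when $Z_c=1$.

For a function $g$ of the hubs alone, $Q_1g=0$, and hence $\pi Q_0g=0$. It follows that the number of infected hubs has the stationary law $\nu$ of a birth-death chain, with
$$\frac{\nu(l+1)}{\nu(l)}=\frac{k-l}{l+1}\Big(\zeta+\frac{\lambda'q'l}{k-1}\Big).$$
Fix $0<u<1-1/(\lambda'q')$. If $k\zeta\ge\lambda'q'$ and $l\le uk$, this ratio is at least $(1-u)\lambda'q'>1$. Thus $\nu([0,u'k])\to0$ as $k\to\infty$, for every $u'<u$.

The mean of the new output under $\pi$ is $q'$ times the mean fraction of infected hubs. Its lower limit as $k\to\infty$ is consequently at least
$$q'\Big(1-\frac1{\lambda'q'}\Big)=q'-\frac1{\lambda'}>q.$$
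Choosing first $k$ and then $\Delta$ large proves the claim.

Apply the claim with $r=m$ and $q=y$. The resulting network is a module with $b_i=\delta_i(\lambda-\lambda')$ and $\delta_{\min}=1$, whose stationary output exceeds its input $y$. In its replications, every hyperedge has order $m$ and every load is $\lambda$. Lemma 5.1 completes the proof. ∎

**Corollary 5.3** (Limits of the two criteria).

1. *For each $m$, the bound (4.6) becomes false if $\kappa(m)$ is replaced by a nonnegative number below $1/m^2$.*
2. *For each $r>1/e$, there is a persistent family of homogeneous networks satisfying Assumption 1 with $R<r$.*

*Proof.* In Theorem 5.2, every row sum of $K$ equals $\lambda m\kappa(m)$. If $\kappa(m)<1/m^2$, this is below $1$ for $\lambda$ close to $m$, and (4.6) with $v=\mathbf 1$ contradicts persistence. By (3.3), $R\to(1-1/m)^{m-1}$ as $\lambda\downarrow m$, and this limit tends to $1/e$ as $m\to\infty$. ∎

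**Remark 2.** For $m\ge2$ and $m<\lambda<\lambda_m^{\rm mf}$, the chain in Theorem 5.2 survives exponentially long although the healthy state of (3.1) is globally exponentially stable. One can add pairwise edges of arbitrarily small load to obtain the strong connectivity assumed in [4]. By monotonicity, persistence is retained.

Next, we show that homogeneity cannot be dropped from Remark 1.

**Proposition 5.4** (Inhomogeneous networks). *For every $C\ge1$, there is a persistent family satisfying Assumption 1, with $M=2$ and all $\delta_i=1$, such that (3.1) has no nonzero equilibrium even after all infection rates are multiplied by $C$.*

*Proof.* Let $c=e^{-9}/8$, $0<\eta<c/(2C^4)$ and $b=2/(c\eta)$. Take a module of three agents with infection rates $by$, $\eta X_1$ and $X_2$, and output $Y=X_2X_3$.

Use the input $y=1/b$. Consider the event that the three infection clocks ring in three successive unit intervals, in this order, and that no recovery clock rings meanwhile. It has probability at least $c\eta$ and leads to $Y=1$ from any state. The stationary output is thus at least $c\eta=2y$, and Lemma 5.1 applies.

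At an equilibrium of the multiplied mean-field model, let $\gamma\le1$ be the largest level of a first agent. Second agents have level at most $C\eta\gamma$, and third agents at most $C^2\eta\gamma$. Hence $\gamma\le(2C^4\eta/c)\gamma^2$, which forces $\gamma=0$. ∎

## 6. A general SIS process on a hypergraph

The framework of [4] also admits other interaction functions. A natural choice, as in [5], is the indicator that a group contains at least a prescribed number of infected heads. For this choice, Theorem 4.4 has no analogue.

**Theorem 6.1** (No safety factor for threshold rules). *For every $0<\varepsilon\le1$, there is a persistent family with all $\delta_i=1$ and $R\le6\varepsilon$. It uses only pairwise edges and hyperedges that infect at a constant rate when at least two of their heads are infected.*

*Proof.* Fix an integer $L>10/\varepsilon^2$. The module consists of $2^L$ couples. In each couple, the first agent is infected at rate $y$ and the second at rate $\varepsilon$ times the state of the first. Let $T_\ell$ indicate that at least two agents in the first $2^\ell$ couples are infected. The output is
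$$Y=\varepsilon\sum_{\ell=1}^L2^{-\ell}T_\ell.$$

With the constant input $y=2^{-L}$, the couples are independent. In a stationary couple, let $x_1,x_2$ be the two infection probabilities, and let $\pi$ be the probability that both agents are infected. The balance equations are
$$x_1=\frac y{1+y},\qquad x_2=\varepsilon(x_1-\pi),\qquad2\pi=y(x_2-\pi)+\varepsilon(x_1-\pi).$$
They give
$$\pi=\frac{\varepsilon y}{2+y+(1+y)\varepsilon}\in\Big[\frac{\varepsilon y}5,\ y\Big].$$
Since $2^\ell\pi\le1$, we have $\mathbf ET_\ell\ge1-(1-\pi)^{2^\ell}\ge2^{\ell-1}\pi$. Thus $\mathbf EY\ge\varepsilon^2Ly/10>y$, and Lemma 5.1 gives persistence.

It remains to bound $R$. A second agent has $F_i(x\mathbf 1)=\varepsilon x$. For a first agent, a union bound over pairs of heads gives
$$F_i(x\mathbf 1)\le\varepsilon\sum_{\ell\ge1}2^{-\ell}\min\{1,\,2\cdot4^\ell x^2\}\le\varepsilon(4x+2x),$$
where the sum is split at $2^\ell=1/x$. Hence $R\le6\varepsilon$. ∎

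## 7. Examples

The table compares the conditions on two classes of homogeneous networks. In the first, all hyperedges have order $m\ge48$ and every load is $\lambda$. In the second, every agent has load $\lambda$ at each of the orders $1,\dots,M$. In both, $K$ has constant row sums, so the entries follow directly from the definitions.

| Condition | Single order $m$ | All orders up to $M$ |
|---|---|---|
| Linear domination | $\lambda<1$ | $\lambda<1/M$ |
| Theorem 4.3 | $\lambda<m/48$ | $\lambda<\big(\sum_{k\le M}k\kappa(k)\big)^{-1}\sim\frac1{48\log M}$ |
| Theorem 4.4 | $\lambda\le10^{-4}\lambda_m^{\rm mf}$ | $\lambda\le10^{-4}$ |
| Mean-field model, $R<1$ | $\lambda<\lambda_m^{\rm mf}\sim em$ | $\lambda<1$ |

In the first class, the worst-case critical load of the chain lies between $m/48$ and $m$, by Theorems 4.3 and 5.2. In the second, only Theorem 4.4 stays within a constant factor of the mean-field prediction.

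## 8. Conclusion and future works

For polynomial interactions, a hyperedge with $m$ heads can be discounted by a further factor of order $m$ in the spectral extinction criterion, and by no more in the worst case. On homogeneous networks, correlations can lower the threshold below its mean-field value, but only by an absolute factor. This last guarantee fails for inhomogeneous networks and for indicator threshold rules.

We have not determined the best constants, and ours improve on linear domination only at high orders. The best constant in Theorem 4.3 lies in $[1,48]$, and the best one in Theorem 4.4 lies in $[10^{-4},1/e]$. Further questions are whether the factor $\log M$ in the extinction time can be removed, and how the criteria extend to the resource dynamics of [4].
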